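\documentclass[11pt, notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\gap}{\mathrm{gap}}

\title{Gradient Descent Ascent as a Stale Proximal Method:\\
Exact Complexity for Nonconvex Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
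We study two-timescale gradient descent ascent (GDA) on minimax problems that are nonconvex in the minimized variable and concave in the maximized one. The best guarantees known to us for reaching an $\epsilon$-stationary point with this method are $O(\epsilon^{-6})$ iterations for exact gradients and $O(\epsilon^{-8})$ for stochastic gradients. The existing tightness results fix the step sizes, and leave open whether other step sizes do better. We show that they do. With the best constant step sizes, the complexity of unmodified GDA is $\Theta(\epsilon^{-4})$, and that of stochastic GDA with one sample per update is $\Theta(\epsilon^{-6})$. Our upper and lower bounds agree in every problem parameter up to absolute constants. They allow a convex nonsmooth regularizer and asynchronous gradients, and they show that a run of $K$ stochastic updates tolerates delays of order $K^{1/3}$ and no more. The proof treats the ascent variable as a stale response to past iterates, and pays for this staleness out of the total descent, as in the analysis of asynchronous proximal methods.
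\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning tasks ask for a model that performs well in the worst case over a family of groups or data distributions \citep{mohri2019,sagawa2020}. The model usually enters the loss in a nonconvex way, while the adversary chooses weights and faces a concave problem. The simplest method for such tasks is \emph{gradient descent ascent} (GDA), which alters the model and the weights by one gradient step each. It has no inner loop and no extra memory, and it can be run with small minibatches on a parameter server.

We consider the problem
\begin{equation}
\min_{x\in\R^d}\quad \Psi(x):=h(x)+\max_{y\in\cY}f(x,y),
\label{eq:problem}
\end{equation}
where $f$ is smooth, concave in $y$ and possibly nonconvex in $x$, the set $\cY$ is convex and compact, and $h$ is a convex regularizer. The objective $\Psi$ is in general nonconvex and nonsmooth, even if $h=0$.

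GDA can cycle on \eqref{eq:problem} unless the descent step size is much smaller than the ascent step size. For $h=0$, \citet{lin2020gda} proved that this \emph{two-timescale} method finds an $\epsilon$-stationary point in $O(\epsilon^{-6})$ iterations, and that its stochastic version needs $O(\epsilon^{-8})$. The same orders hold for alternating proximal steps \citep{bot2023}. \citet{mahdavinia2022} showed that $\epsilon^{-6}$ cannot be improved \emph{for the step sizes of that analysis}. The better rates that we know of all come from changing the algorithm, for example by adding an inner loop or a proximal center. This leaves a basic question: what is the complexity of GDA itself, with its two step sizes chosen as well as possible?

We answer it with an idea from asynchronous optimization. To analyze proximal stochastic gradient descent with delayed gradients, \citet{zhu2018} compare each update with an ideal proximal step. The comparison leaves a penalty for staleness, which is bounded by a squared displacement $\norm{x^k-x^{k-\tau}}^2$. These displacements are then summed over all delay windows and charged to the descent of the objective.

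GDA has a hidden delay even on a single machine, because $y$ needs many steps to respond to a change in $x$. The earlier analysis keeps $x$ almost still during this response, so that $f(x^k,y^k)$ stays close to $\max_y f(x^k,y)$ on average. We let $x$ move, and regard $y$ as a response to a geometrically delayed copy of $x$. The ideal proximal step then leaves exactly a squared displacement as the penalty. Adding up step lengths would overestimate it, since the iterates may oscillate. Our main new step bounds the displacement by comparing the descent variable with \emph{its own past} and the ascent variable with \emph{its own future}. The cross terms of the two comparisons cancel.

The results are as follows. Here $L$ is the smoothness constant, $D$ the diameter of $\cY$, $\Delta$ the initial optimality gap, $\sigma^2$ the variance of a sample gradient, $N$ the batch size, and $T$ the largest delay.
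\begin{itemize}
\item For $T+1\le(LD/\epsilon)^2$, GDA finds an $\epsilon$-stationary point after
\begin{equation}
O\left(\frac{L^3D^2\Delta}{\epsilon^4}\Big(T+1+\frac{\sigma^2}{N\epsilon^2}\Big)\right)
\label{eq:headline}
\end{equation}
updates. With $T=0$ and $N=1$, this improves $\epsilon^{-6}$ to $\epsilon^{-4}$ and $\epsilon^{-8}$ to $\epsilon^{-6}$. It also removes the usual assumption that $f$ is Lipschitz in $x$.
\item For \emph{every} pair of constant step sizes, some instance requires the number of updates in \eqref{eq:headline}, up to an absolute constant.
\item If $f$ is strongly concave in $y$ with condition number $\kappa$, and there are no delays, a step size ratio of order $\kappa$ suffices for global convergence. The analysis of \citet{lin2020gda} uses a ratio of order $\kappa^2$.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

All norms are Euclidean. We write $z=(x,y)$, and $G=(G_x,G_y)$ for the two blocks of a gradient. The projection onto $\cY$ is $\Pi_\cY$, and $a_+=\max\{a,0\}$.

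\subsection{Stochastic Minimax Problems}

The smooth part of \eqref{eq:problem} is an expectation $f(z)=\E_\xi[F(z;\xi)]$ over a random sample $\xi$. The algorithm accesses it only through sample gradients $\nabla F(z;\xi)$. We call
\[
\cL(x,y):=f(x,y)+h(x)
\]
the \emph{payoff}, so that $\Psi(x)=\max_{y\in\cY}\cL(x,y)$.

\subsection{Proximal Gradient Descent Ascent}

\begin{definition}[Proximal operator]
For a function $g$ and $\eta>0$, let
\[
\prox_{\eta g}(x):=\mathop{\arg\min}_{u}\Big\{g(u)+\frac1{2\eta}\norm{u-x}^2\Big\}.
\]
\end{definition}

In every use below the minimized function is closed and strongly convex, so the minimizer exists and is unique. Given a gradient estimate $G^k$, update $k\ge1$ of GDA is
\begin{equation}
x^k=\prox_{\eta h}(x^{k-1}-\eta G^k_x),\qquad
y^k=\Pi_\cY(y^{k-1}+\gamma G^k_y).
\label{eq:update}
\end{equation}
We call $\eta$ the descent step size and $\gamma$ the ascent step size. For $h=0$ and a minibatch gradient at $z^{k-1}$, this is the method of \citet{lin2020gda}.

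\section{Asynchronous Gradient Descent Ascent}
\label{sec:alg}

We use the parameter server model of \citet{zhu2018}. Workers read the current pair $z$, compute sample gradients, and send them back without waiting for each other. The server performs an update whenever it holds $N$ new sample gradients. The $i$th gradient of update $k$ was computed at an earlier iterate, with index $t(k,i)=k-1-\tau(k,i)$. Thus
\begin{equation}
G^k=\frac1N\sum_{i=1}^N\nabla F(z^{t(k,i)};\xi_{k,i}).
\label{eq:grad}
\end{equation}
Algorithm~\ref{alg:gda} describes the process as the server sees it. Sequential GDA is the case $\tau(k,i)=0$.

\begin{algorithm}[ht]
\caption{Asynchronous stochastic GDA (server view)}
\label{alg:gda}
\begin{algorithmic}[1]
\State Choose $x^0\in\operatorname{dom}h$, $y^0\in\cY$ and step sizes $\eta,\gamma>0$.
\For{$k=1,\ldots,K$}
\State Collect $N$ sample gradients and form $G^k$ by \eqref{eq:grad}.
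\State Compute $(x^k,y^k)$ by \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:theory}

\subsection{Assumptions and Metrics}

The following four assumptions are in force throughout.

\begin{assumption}[Smoothness and concavity]
\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz on $\R^d\times\cY$. Each $f(x,\cdot)$ is $\mu$-strongly concave on $\cY$, where $0\le\mu\le L$.
\end{assumption}

Our main interest is $\mu=0$, which is plain concavity.

\begin{assumption}[Domain and initial gap]
\label{as:domain}
The set $\cY$ is convex and compact, with diameter at most $D$. The function $h$ is proper, closed and convex, and $\Psi(x^0)-\inf\Psi\le\Delta$.
\end{assumption}

\begin{assumption}[Sample gradients]
\label{as:noise}
The samples $\xi_{k,i}$ are independent copies of $\xi$. For every $z$, we have $\E[\nabla F(z;\xi)]=\nabla f(z)$ and $\E\norm{\nabla F(z;\xi)-\nabla f(z)}^2\le\sigma^2$.
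\end{assumption}

\begin{assumption}[Bounded delay]
\label{as:delay}
The delays are deterministic integers with $0\le\tau(k,i)\le\min\{T,k-1\}$.
\end{assumption}

Random delays that are independent of the samples are covered by conditioning on them.

We use the same measure of stationarity as \citet{lin2020gda}. The function $\Psi+\frac L2\norm{\cdot}^2$ is a maximum of closed convex functions, hence closed and convex. Define the \emph{ideal proximal step} and the \emph{Moreau envelope} by
\[
\hat x:=\prox_{\Psi/(2L)}(x),\qquad M(x):=\Psi(\hat x)+L\norm{\hat x-x}^2 .
\]
Then $\inf\Psi\le M\le\Psi$. Moreover, $M$ is differentiable, and $\nabla M(x)=2L(x-\hat x)$ is a subgradient of $\Psi$ at $\hat x$ \citep{davis2019}.

\begin{definition}[Stationarity]
A point $x$ is $\epsilon$-stationary if $\norm{\nabla M(x)}\le\epsilon$.
\end{definition}

Such a point lies within $\epsilon/(2L)$ of a point where $\Psi$ has a subgradient of norm at most $\epsilon$. We bound the ergodic average
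\[
\mathcal R_K:=\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla M(x^k)}^2 .
\]

\subsection{Theoretical Results}

We begin with the sequential method.

\begin{theorem}
\label{thm:seq}
If $T=0$ and $\eta\le\gamma\le1/(16L)$, then
\begin{equation}
\mathcal R_K\le\frac{16\Delta}{\eta K}+\frac{80LD^2}{\gamma K}
+\frac{48L\gamma\sigma^2}{N}
+8LD^2\Big(\frac{24L\eta}{\gamma}-\mu\Big)_+ .
\label{eq:seq}
\end{equation}
\end{theorem}

With delays, the admissible step sizes shrink by a factor of order $T+1$.

\begin{theorem}
\label{thm:async}
If $\eta\le\gamma\le1/(128L(T+1))$, then
\begin{equation}
\mathcal R_K\le\frac{20\Delta}{\eta K}+\frac{105LD^2}{\gamma K}
+\big(112\gamma+480(T+1)\eta\big)\frac{L\sigma^2}{N}
+200L^2D^2\,\frac\eta\gamma .
\label{eq:async}
\end{equation}
\end{theorem}

The last term is linear in $\eta/\gamma$, so this ratio can be of order $\epsilon^2$. The earlier analysis takes it of order $\epsilon^4$. Balancing the terms gives the complexity bound.

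\begin{corollary}
\label{cor:main}
Let $0<\epsilon^2\le\min\{L\Delta,\,L^2D^2/(T+1)\}$, and choose
\[
\gamma=\min\Big\{\frac1{128L(T+1)},\ \frac{N\epsilon^2}{500L\sigma^2}\Big\},
\qquad \eta=\frac{\gamma\epsilon^2}{800L^2D^2},
\]
ignoring the second entry of the minimum if $\sigma=0$. Then $\mathcal R_K\le\epsilon^2$ for all
\[
K\ge\frac{42\Delta}{\eta\epsilon^2}
=\Theta\left(\frac{L^3D^2\Delta}{\epsilon^4}\Big(T+1+\frac{\sigma^2}{N\epsilon^2}\Big)\right).
\]
\end{corollary}

\begin{remark}[Constant batch size]
For $T=0$ and $N=1$, the method uses $O(L^3D^2\Delta(\epsilon^{-4}+\sigma^2\epsilon^{-6}))$ samples. Plain stochastic GDA therefore attains the order $\epsilon^{-6}$ of the nested-loop methods of \citet{rafique2022} and \citet{zhang2022}, without growing batches or variance reduction.
\end{remark}

\begin{remark}[Linear speedup]
\label{rem:speedup}
Delays change the number of updates by at most a constant factor as long as $T+1\le\min\{\sigma^2/N,\,L^2D^2\}/\epsilon^2$. If $\sigma>0$ and the other parameters are fixed, this means $T=O(K^{1/3})$. When $T$ is proportional to the number of workers, the speedup is linear up to that many workers. Theorem~\ref{thm:lower} shows that the exponent $1/3$ is sharp under Assumption~\ref{as:delay}.
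\end{remark}

\begin{remark}[Strongly concave problems]
Let $\mu>0$, $\kappa=L/\mu$ and $T=0$. With $\gamma=\min\{1/(16L),\,N\epsilon^2/(96L\sigma^2)\}$ and $\eta=\gamma/(24\kappa)$, the last term of \eqref{eq:seq} vanishes. Hence $\mathcal R_K\le\epsilon^2$ after
\[
O\left(\frac{\kappa L\Delta+L^2D^2}{\epsilon^2}\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)\right)
\]
updates. The bounds $O(\kappa^2\epsilon^{-2})$ and $O(\kappa^3\epsilon^{-4})$ of \citet{lin2020gda} concern the stronger measure $\norm{\nabla\Psi(x^k)}$. We do not claim to improve them in that measure.
\end{remark}

\section{Hard Instances}
\label{sec:lower}

No choice of constant step sizes improves on Corollary~\ref{cor:main}.

\begin{theorem}
\label{thm:lower}
Fix $L,D,\Delta>0$, $\sigma\ge0$, integers $N\ge1$ and $T\ge0$, and $0<\epsilon\le\min\{LD/16,\sqrt{L\Delta/8}\}$. For every $\eta,\gamma>0$ there are a problem with $h=0$, an initial point and delays that satisfy Assumptions~\ref{as:smooth}--\ref{as:delay} with $\mu=0$, for which the following holds. With probability at least $0.99$, no iterate $x^k$ with
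\[
k\le K_*:=\frac1{320}\cdot\frac{L^3D^2\Delta}{\epsilon^4}\Big(T+1+\frac{\sigma^2}{N\epsilon^2}\Big)
\]
is $\epsilon$-stationary.
\end{theorem}

The proof is in Appendix~\ref{app:lower} and uses four instances. If $\gamma$ is too large for the delay, or too large for the noise, every gradient is evaluated on the boundary of $\cY$, where $x$ receives no signal. If $\eta/\gamma$ is too large, the iterates follow a circle forever. In the remaining case $\eta$ is so small that a gentle slope takes $K_*$ steps to descend. All four instances satisfy $\norm{\nabla_xf}\le4\epsilon$, so the lower bound also applies to the Lipschitz class of \citet{lin2020gda}.

To compare the two bounds, apply Corollary~\ref{cor:main} with $\epsilon/2$. By Markov's inequality, a uniformly chosen iterate is then $\epsilon$-stationary with probability at least $3/4$. So \eqref{eq:headline} is the exact order wherever both results apply.

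\section{Related Work}
\label{sec:related}

The nonasymptotic theory of two-timescale GDA for \eqref{eq:problem} is due to \citet{lin2020gda}; see also \citet{lin2025}. \citet{bot2023} treat regularizers and alternating steps. \citet{mahdavinia2022} treat extragradient and optimistic variants, and give the tightness result mentioned in Section~\ref{sec:intro}. Our fourth instance is an argument of the same kind, and our third refines the familiar cycling of GDA on bilinear games. For strongly concave problems, \citet{li2022} show that a step size ratio of order $\kappa$ is necessary and sufficient for \emph{local} convergence.

Other algorithms have been designed to improve on the GDA bounds. Nested-loop methods reach $\tilde O(\epsilon^{-3})$ with exact gradients \citep{thekumparampil2019,lin2020near}, and order $\epsilon^{-6}$ with sample gradients \citep{rafique2022,zhang2022}. Smoothed GDA \citep{zhang2020} reaches $O(\epsilon^{-4})$ with exact gradients in a single loop, by pulling $x$ toward an exponential average of its past. Exponential averages also appear in our work, but only in the proof.

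For smooth minimization, delayed stochastic gradients are analyzed by \citet{agarwal2011} and \citet{lian2015}, and a linear dependence on the delay is obtained by \citet{arjevani2020} and \citet{stich2020}. \citet{adibi2024} study delays in convex concave games. From \citet{zhu2018} we take the scheme of proof described in Section~\ref{sec:intro}, but no theorem. Their descent lemma treats the inner product of the gradient noise with the noisy proximal point as having mean zero, which fails in general. We keep that term and bound it in Lemma~\ref{lem:step}.

Three further tools are borrowed. The Moreau envelope as a potential comes from \citet{davis2019}. The auxiliary sequence that permits comparison points depending on future noise adapts a device of \citet{nemirovski2009}. Adding the regret inequalities of two players is classical \citep{freund1999}.

\section{Concluding Remarks}
\label{sec:conclude}

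We have determined the worst-case complexity of GDA with constant step sizes on nonconvex concave problems, including its dependence on the batch size and the delay. It is smaller than the earlier bounds by a factor of order $\epsilon^{-2}$. The gain comes from treating the lag of the ascent variable as staleness and charging it to the descent.

Theorem~\ref{thm:lower} concerns this algorithm only. With exact gradients, nested-loop methods remain faster, and our lower bound shows that tuning constant step sizes cannot close the gap. We have not addressed time-varying step sizes, or the exact order when $T+1>(LD/\epsilon)^2$.

\newpage
\appendix

\section{Auxiliary Lemmas}

The first lemma is the standard three-point inequality.

\begin{lemma}
\label{lem:prox}
Let $g$ be proper, closed and convex, and let $x^+=\prox_{\eta g}(x-\eta G)$. For all $u\in\operatorname{dom}g$,
\[
\ip{G,x^+-u}+g(x^+)-g(u)\le\frac{\norm{x-u}^2-\norm{x^+-u}^2-\norm{x^+-x}^2}{2\eta}.
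\]
\end{lemma}

\begin{proof}
The vector $(x-x^+)/\eta-G$ is a subgradient of $g$ at $x^+$. So the left side is at most $\ip{x-x^+,x^+-u}/\eta$, which equals the right side.
\end{proof}

We now fix notation for the rest of the analysis. Put $H=T+1$ and $\bar\sigma^2=\sigma^2/N$. The averaged stale gradient and the noise are
\[
\tilde g^k:=\frac1N\sum_{i=1}^N\nabla f(z^{t(k,i)}),\qquad \delta^k:=G^k-\tilde g^k .
\]
Let $\mathcal F_k$ be generated by the samples of the first $k$ updates. Then $\E[\delta^k\mid\mathcal F_{k-1}]=0$ and $\E\norm{\delta^k}^2\le\bar\sigma^2$. The iterates are square integrable, by induction and nonexpansiveness of the proximal operator. The step lengths and the staleness of the two blocks are
\begin{align*}
p_k&:=\norm{x^k-x^{k-1}}, & X_k&:=\sum_{j=k-T}^{k}p_j,\\
q_k&:=\norm{y^k-y^{k-1}}, & Y_k^2&:=\frac1N\sum_{i=1}^N\norm{y^k-y^{t(k,i)}}^2,
\end{align*}
with $p_j=0$ for $j\le0$. Thus $\norm{x^k-x^s}\le X_k$ whenever $(k-H)_+\le s\le k$. Each $p_j$ occurs in at most $H$ of the sums $X_k$, so
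\begin{equation}
\sum_{k=1}^KX_k\le H\sum_{k=1}^Kp_k,\qquad
\sum_{k=1}^KX_k^2\le H^2\sum_{k=1}^Kp_k^2 .
\label{eq:window}
\end{equation}

\begin{lemma}[One update]
\label{lem:step}
For all $k\ge1$, $u\in\operatorname{dom}h$ and $y\in\cY$,
\begin{align}
\cL(x^k,y^k)-\cL(u,y^k)
&\le\frac{\norm{x^{k-1}-u}^2-\norm{x^k-u}^2}{2\eta}+\frac{3L}4\norm{x^k-u}^2\nonumber\\
&\quad+\ip{\delta^k_x,u-x^{k-1}}+a_k,\label{eq:P}\\
\cL(x^k,y)-\cL(x^k,y^k)
&\le\frac{\norm{y^{k-1}-y}^2-\norm{y^k-y}^2}{2\gamma}+LX_k\norm{y^k-y}-\frac\mu4\norm{y^k-y}^2\nonumber\\
&\quad+\ip{\delta^k_y,y^{k-1}-y}+b_k,\label{eq:D}
\end{align}
where
\[
a_k:=L(X_k^2+Y_k^2)-\frac{p_k^2}{4\eta}+\eta\norm{\delta^k_x}^2,\qquad
b_k:=LY_k^2-\frac{q_k^2}{4\gamma}+\gamma\norm{\delta^k_y}^2 .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\norm{\nabla_xf(z^k)-\tilde g^k_x}^2\le L^2(X_k^2+Y_k^2)$. Smoothness and Young's inequality give
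\begin{align*}
f(x^k,y^k)-f(u,y^k)
&\le\ip{\nabla_xf(z^k),x^k-u}+\tfrac L2\norm{x^k-u}^2\\
&\le\ip{\tilde g^k_x,x^k-u}+\tfrac{3L}4\norm{x^k-u}^2+L(X_k^2+Y_k^2).
\end{align*}
Furthermore,
\[
\ip{\tilde g^k_x,x^k-u}\le\ip{G^k_x,x^k-u}+\ip{\delta^k_x,u-x^{k-1}}+\eta\norm{\delta^k_x}^2+\frac{p_k^2}{4\eta}.
\]
Adding $h(x^k)-h(u)$ and applying Lemma~\ref{lem:prox} proves \eqref{eq:P}.

For \eqref{eq:D}, let $(x',y')=z^{t(k,i)}$. Expand $f(x^k,\cdot)$ around $y'$, using concavity at $y$ and smoothness at $y^k$:
\begin{align*}
f(x^k,y)-f(x^k,y^k)
&\le\ip{\nabla_yf(x^k,y'),y-y^k}+\tfrac L2\norm{y^k-y'}^2-\tfrac\mu2\norm{y-y'}^2\\
&\le\ip{\nabla_yf(x',y'),y-y^k}+LX_k\norm{y^k-y}+L\norm{y^k-y'}^2-\tfrac\mu4\norm{y^k-y}^2 .
\end{align*}
The second line uses $\norm{y-y'}^2\ge\frac12\norm{y^k-y}^2-\norm{y^k-y'}^2$ and $\mu\le L$. Average over $i$, and note that
\[
\ip{\tilde g^k_y,y-y^k}\le\ip{G^k_y,y-y^k}+\ip{\delta^k_y,y^{k-1}-y}+\gamma\norm{\delta^k_y}^2+\frac{q_k^2}{4\gamma}.
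\]
Lemma~\ref{lem:prox}, for the indicator of $\cY$ and the vector $-G_y^k$, completes the proof.
\end{proof}

\section{Convergence analysis for GDA}

In this appendix we assume $\eta\le\gamma\le1/(16L)$, which holds in both upper bound theorems. We add a constant to $f$ so that $\inf\Psi=0$.

\subsection{Milestone lemmas}

The hidden delay is described by a geometric distribution on past iterates. Put
\[
\alpha:=5\eta L,\qquad \theta:=\frac{\alpha}{1+\alpha},\qquad
\nu:=\frac1{2\eta}-\frac{3L}4>0,\qquad
\beta:=\Big(\frac{6L\eta}\gamma-\frac\mu4\Big)_+ .
\]
Define probability weights $\pi_k$ on $\{0,\ldots,k\}$ by $\pi_0(0)=1$ and, for $k\ge1$, by $\pi_k(k)=\theta$ and $\pi_k(s)=(1-\theta)\pi_{k-1}(s)$ for $s<k$. The mean squared displacement over this delay is
\[
V_k:=\sum_{s=0}^k\pi_k(s)\norm{x^k-x^s}^2 .
\]
To handle the ascent noise, let $v^0=y^0$ and $v^k=(1-\theta)(v^{k-1}-\gamma\delta^k_y)+\theta y^k$. We collect the errors in
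\[
c_k:=b_k+\frac{L\gamma}{4\eta}X_k^2+\frac\gamma2\norm{\delta^k_y}^2+\ip{\delta^k_y,y^{k-1}-v^{k-1}}+\beta D^2,
\qquad e_k:=a_k+c_k .
\]
Finally, the corrected payoff $Q_k$ and its running average $B_k$ are
\[
Q_k:=\cL(x^k,y^k)+c_k,\qquad
B_0:=\Psi(x^0)+\frac{\alpha D^2}\gamma,\qquad
B_k:=(1-\theta)B_{k-1}+\theta Q_k .
\]

The first three lemmas hold on every sample path, and they suffice for Theorem~\ref{thm:seq}. All five are proved in Appendix~\ref{app:milestone}.

\begin{lemma}[Stale response]
\label{lem:response}
For all $k\ge0$,
\begin{align}
\max_{y\in\cY}\sum_{s=0}^k\pi_k(s)\cL(x^s,y)&\le B_k,\label{eq:response}\\
M(x^k)&\le B_k+LV_k.\label{eq:envelope}
\end{align}
\end{lemma}

\begin{lemma}[Descent]
\label{lem:descent}
For all $k\ge1$, there is a random variable $\chi_k$ of mean zero such that
\[
\frac{\norm{\nabla M(x^{k-1})}^2}{16L}+\frac\nu L\big(M(x^k)-M(x^{k-1})\big)+\frac{B_k-B_{k-1}}\theta
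\le LV_{k-1}+e_k+\chi_k .
\]
\end{lemma}

\begin{lemma}[Displacement]
\label{lem:disp}
For all $k\ge1$, there is a random variable $\chi'_k$ of mean zero such that
\[
LV_k+\frac{V_k-V_{k-1}}{2\eta}+\frac{B_k-B_{k-1}}\theta\le e_k+\chi'_k .
\]
\end{lemma}

The other two lemmas control the delays caused by the workers. Write
\[
A:=\Delta+K\eta(L^2D^2+\bar\sigma^2).
\]

\begin{lemma}[Descent step lengths]
\label{lem:xsteps}
If $\gamma LH\le1/128$, then
\[
\sum_{k=1}^K\E p_k^2\le4\eta A,\qquad LD\sum_{k=1}^K\E p_k\le2A .
\]
\end{lemma}

\begin{lemma}[Staleness of the ascent variable]
\label{lem:ystale}
If $\gamma LH\le1/128$, then
\[
L\sum_{k=1}^K\E Y_k^2\le50LHD^2+7HA+K\gamma\bar\sigma^2 .
\]
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:seq} and \ref{thm:async}}

\begin{proof}
Define the potential
\[
W_k:=\frac2\theta B_k+\frac\nu LM(x^k)+\Big(\frac1{2\eta}+L\Big)V_k .
\]
Adding Lemmas~\ref{lem:descent} and \ref{lem:disp} gives
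\[
\frac{\norm{\nabla M(x^{k-1})}^2}{16L}+W_k-W_{k-1}\le2e_k+\chi_k+\chi'_k .
\]
Since $M\ge0$, \eqref{eq:envelope} gives $B_K\ge-LV_K$. Since $\eta L\le1/16$, we have
\[
\frac{2L}\theta=2L+\frac2{5\eta}\le\frac1{2\eta}+L,
\qquad
\frac2\theta+\frac\nu L=\frac{9}{10\eta L}+\frac54\le\frac1{\eta L}.
\]
The first inequality shows that $W_K\ge0$. The second, with $V_0=0$ and $M(x^0)\le B_0$, shows that $W_0\le B_0/(\eta L)$. Also $B_0\le\Delta+5\eta LD^2/\gamma$. Sum over $k$ and then take expectations:
\begin{equation}
\mathcal R_K\le\frac{16\Delta}{\eta K}+\frac{80LD^2}{\gamma K}+\frac{32L}K\sum_{k=1}^K\E e_k .
\label{eq:master}
\end{equation}
The inner product in $c_k$ has mean zero. Using $\eta\le\gamma$, we get
\begin{equation}
\E e_k\le\E\Big[\frac{L(4\eta+\gamma)}{4\eta}X_k^2-\frac{p_k^2}{4\eta}+2LY_k^2-\frac{q_k^2}{4\gamma}\Big]
+\frac32\gamma\bar\sigma^2+\beta D^2 .
\label{eq:error}
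\end{equation}

If $T=0$, then $X_k=p_k$ and $Y_k=q_k$. The bracket in \eqref{eq:error} is nonpositive, because $L(4\eta+\gamma)\le1$ and $8L\gamma\le1$. Substituting in \eqref{eq:master} proves Theorem~\ref{thm:seq}.

For Theorem~\ref{thm:async}, drop the negative terms in the bracket. By \eqref{eq:window} and Lemma~\ref{lem:xsteps}, the terms with $X_k^2$ sum to at most $L(4\eta+\gamma)H^2A\le HA$. With Lemma~\ref{lem:ystale},
\[
\sum_{k=1}^K\E e_k\le15HA+100LHD^2+\frac72K\gamma\bar\sigma^2+6KLD^2\frac\eta\gamma .
\]
Insert the definition of $A$ and use $LH\le1/(128\gamma)\le1/(128\eta)$. This yields
\[
\frac{32L}K\sum_{k=1}^K\E e_k\le\frac{4\Delta}{\eta K}+\frac{25LD^2}{\gamma K}
+(112\gamma+480H\eta)L\bar\sigma^2+196L^2D^2\frac\eta\gamma ,
\]
and \eqref{eq:master} gives \eqref{eq:async}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
The bound on $\epsilon$ gives $H\eta\le\gamma/800$, so Theorem~\ref{thm:async} applies. The third term of \eqref{eq:async} is at most $113L\gamma\bar\sigma^2\le\epsilon^2/4$, and the fourth equals $\epsilon^2/4$. Since $\epsilon^2\le L\Delta$, the second satisfies
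\[
\frac{105LD^2}{\gamma K}=\frac{105\,\epsilon^2}{800L\eta K}\le\frac\Delta{\eta K}.
\]
The first two terms therefore add up to at most $21\Delta/(\eta K)\le\epsilon^2/2$.
\end{proof}

\subsection{Proof of milestone lemmas}
\label{app:milestone}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Fix $y\in\cY$. By convexity of the squared norm,
\[
(1+\alpha)\norm{v^k-y}^2\le\norm{v^{k-1}-\gamma\delta^k_y-y}^2+\alpha\norm{y^k-y}^2 .
\]
Expanding the first square on the right, we obtain
\[
\ip{\delta^k_y,v^{k-1}-y}\le\frac{\norm{v^{k-1}-y}^2-(1+\alpha)\norm{v^k-y}^2+\alpha\norm{y^k-y}^2}{2\gamma}
+\frac\gamma2\norm{\delta^k_y}^2 .
\]
Use this in \eqref{eq:D}, together with
\[
LX_k\norm{y^k-y}\le\frac{L\gamma}{4\eta}X_k^2+\frac{L\eta}\gamma\norm{y^k-y}^2 .
\]
Let $E_k(y):=(\norm{y^k-y}^2+\norm{v^k-y}^2)/(2\gamma)$. The terms that depend on $y$ add up to
\[
E_{k-1}(y)-(1+\alpha)E_k(y)+\Big(\frac\alpha\gamma+\frac{L\eta}\gamma-\frac\mu4\Big)\norm{y^k-y}^2 ,
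\]
and the last of these is at most $\beta D^2$. By the definition of $Q_k$,
\begin{equation}
\cL(x^k,y)\le Q_k+E_{k-1}(y)-(1+\alpha)E_k(y).
\label{eq:Dprime}
\end{equation}
We show by induction that
\[
\sum_{s=0}^k\pi_k(s)\cL(x^s,y)+\alpha E_k(y)\le B_k .
\]
For $k=0$ this follows from $E_0(y)\le D^2/\gamma$. For the inductive step, add $1-\theta$ times the inequality for $k-1$ to $\theta$ times \eqref{eq:Dprime}. Since $(1-\theta)\alpha=\theta$ and $\theta(1+\alpha)=\alpha$, the terms $E_{k-1}(y)$ cancel and the claim follows. The quantity $B_k$ does not depend on $y$, so \eqref{eq:response} holds.

Now let $\bar x=\sum_s\pi_k(s)x^s$. The function $u\mapsto\cL(u,y)+L\norm{u-x^k}^2$ is convex. By Jensen's inequality and \eqref{eq:response},
\[
\cL(\bar x,y)+L\norm{\bar x-x^k}^2\le B_k+LV_k\qquad\text{for all }y\in\cY .
\]
The maximum of the left side over $y$ is $\Psi(\bar x)+L\norm{\bar x-x^k}^2\ge M(x^k)$. This proves \eqref{eq:envelope}.
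\end{proof}

The next two proofs use the identity $Q_k-B_{k-1}=(B_k-B_{k-1})/\theta$, and \eqref{eq:P} in the form
\begin{equation}
Q_k-\cL(u,y^k)\le\frac{\norm{x^{k-1}-u}^2}{2\eta}-\nu\norm{x^k-u}^2+e_k+\ip{\delta^k_x,u-x^{k-1}} .
\label{eq:Pprime}
\end{equation}
The inner product has mean zero whenever $u$ is square integrable and $\mathcal F_{k-1}$-measurable.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Take for $u$ the ideal proximal step from $x^{k-1}$, and put $r=\norm{x^{k-1}-u}$. By the definitions of $\Psi$ and $M$,
\[
\cL(u,y^k)\le\Psi(u)=M(x^{k-1})-Lr^2
\]
and
\[
L\norm{x^k-u}^2\ge M(x^k)-\Psi(u)=M(x^k)-M(x^{k-1})+Lr^2 .
\]
Substitute both in \eqref{eq:Pprime}, and call its inner product $\chi_k$. Since $L+\nu-1/(2\eta)=L/4$,
\[
\frac L4r^2+\frac\nu L\big(M(x^k)-M(x^{k-1})\big)\le M(x^{k-1})-Q_k+e_k+\chi_k .
\]
By \eqref{eq:envelope}, $M(x^{k-1})-Q_k\le LV_{k-1}-(B_k-B_{k-1})/\theta$. Finally, $\norm{\nabla M(x^{k-1})}=2Lr$.
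\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
Apply \eqref{eq:Pprime} with the past iterates $u=x^s$, for $s<k$, and average with weights $\pi_{k-1}(s)$. Let $\chi'_k$ be the averaged inner product. By the definition of $\pi_k$,
\[
\sum_{s<k}\pi_{k-1}(s)\norm{x^k-x^s}^2=(1+\alpha)V_k .
\]
Inequality \eqref{eq:response} at time $k-1$ holds for all $y$ at once. In particular it holds for the future iterate $y^k$, so $\sum_{s<k}\pi_{k-1}(s)\cL(x^s,y^k)\le B_{k-1}$. Hence
\[
Q_k-B_{k-1}\le\frac{V_{k-1}}{2\eta}-\nu(1+\alpha)V_k+e_k+\chi'_k .
\]
It remains to note that, for $\eta L\le1/5$,
\[
\nu(1+\alpha)=\frac{(1-\frac32\eta L)(1+5\eta L)}{2\eta}\ge\frac1{2\eta}+L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:xsteps}]
Let $y^*$ maximize $f(x^k,\cdot)$ on $\cY$. Then $\norm{\nabla_xf(x^k,y^*)-G^k_x}\le LX_k+LD+\norm{\delta^k_x}$. By smoothness, and Lemma~\ref{lem:prox} with $u=x^{k-1}$,
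\begin{align*}
\Psi(x^k)-\Psi(x^{k-1})
&\le\cL(x^k,y^*)-\cL(x^{k-1},y^*)\\
&\le-\frac{p_k^2}\eta+\frac L2p_k^2+\big(LX_k+LD+\norm{\delta^k_x}\big)p_k\\
&\le-\frac{p_k^2}{2\eta}+\frac L2p_k^2+LX_kp_k+\eta\big(L^2D^2+\norm{\delta^k_x}^2\big).
\end{align*}
By \eqref{eq:window} and the Cauchy--Schwarz inequality, $\sum_kX_kp_k\le H\sum_kp_k^2$. Since $\frac32LH\le1/(4\eta)$, summing over $k$ gives $\sum_k\E p_k^2/(4\eta)\le A$. The second claim follows from $LDp_k\le\eta L^2D^2+p_k^2/(4\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ystale}]
We compare the ascent iterates in a delay window with one ideal proximal step taken at its start. For $y,y'\in\cY$, the function $f(\cdot,y')-f(\cdot,y)$ is $LD$-Lipschitz. Therefore
\[
\gap(x,y):=\max_{y'\in\cY}f(x,y')-f(x,y)
\]
is nonnegative, convex in $y$, and $LD$-Lipschitz in $x$. Put $\Lambda=1/(4\gamma H)$ and
\[
U_s:=\min_{y\in\cY}\big\{\gap(x^s,y)+\Lambda\norm{y-y^s}^2\big\}\in[0,\Lambda D^2].
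\]
Let $\hat y^s$ be the minimizer and $\rho_s=\norm{y^s-\hat y^s}$. For $(k-H)_+\le s<k$, optimality of $\hat y^s$ and the Lipschitz property give
\[
f(x^k,\hat y^s)-f(x^k,y^k)\ge2\Lambda\ip{y^s-\hat y^s,y^k-\hat y^s}-LDX_k .
\]
Combine this with \eqref{eq:D} at $y=\hat y^s$, which is $\mathcal F_{k-1}$-measurable. With $w_k:=\E[LY_k^2+2LDX_k]+\gamma\bar\sigma^2$, we get
\begin{equation}
\E\norm{y^k-\hat y^s}^2\le\E\Big[\norm{y^{k-1}-\hat y^s}^2-\frac1H\ip{y^s-\hat y^s,y^k-\hat y^s}-\frac{q_k^2}2\Big]+2\gamma w_k .
\label{eq:shadow}
\end{equation}
Write $S_w=\sum_{k=1}^Kw_k$ and $S_Y=\sum_{k=1}^K\E Y_k^2$.

\emph{Length of the ideal steps.} Take $s=k-1$ in \eqref{eq:shadow}. The inner product is at least $(\rho_{k-1}^2-q_k^2)/2$, so
\[
\E\norm{y^k-\hat y^{k-1}}^2\le\Big(1-\frac1{2H}\Big)\E\rho_{k-1}^2+2\gamma w_k .
\]
Using $\hat y^{k-1}$ as a candidate in the definition of $U_k$ gives
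\[
U_k\le U_{k-1}+LDp_k+\Lambda\big(\norm{y^k-\hat y^{k-1}}^2-\rho_{k-1}^2\big).
\]
Sum over $k$, apply Lemma~\ref{lem:xsteps}, and multiply by $2H/\Lambda=8\gamma H^2$:
\begin{equation}
\sum_{s=0}^{K-1}\E\rho_s^2\le2HD^2+16\gamma H^2A+4\gamma HS_w .
\label{eq:rho}
\end{equation}

\emph{Movement within a window.} Let $m_s=\max_{s\le k\le s+H}\E\norm{y^k-\hat y^s}^2$. Each expected inner product in \eqref{eq:shadow} is at least $-(\E\rho_s^2+m_s)/2$. Summing \eqref{eq:shadow} over at most $H$ steps gives
\[
m_s\le\E\rho_s^2+\frac{\E\rho_s^2+m_s}2+2\gamma\sum_{k=s+1}^{s+H}w_k,
\qquad\text{so}\qquad
m_s\le3\,\E\rho_s^2+4\gamma\sum_{k=s+1}^{s+H}w_k .
\]
For $k\ge H$, the deterministic indices $k$ and $t(k,i)$ lie in $[k-H,k]$, so $\E Y_k^2\le4m_{k-H}$. For $k<H$ we use $Y_k\le D$. Together with \eqref{eq:rho}, this yields
\[
S_Y\le25HD^2+192\gamma H^2A+64\gamma HS_w .
\]
By \eqref{eq:window} and Lemma~\ref{lem:xsteps}, $S_w\le LS_Y+4HA+K\gamma\bar\sigma^2$. Since $\gamma LH\le1/128$,
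\[
LS_Y\le25LHD^2+\tfrac32HA+\tfrac12\big(LS_Y+4HA+K\gamma\bar\sigma^2\big).
\]
Solving for $LS_Y$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm: lower}}
\label{app:lower}

\begin{proof}
Put $R=D/2$ and $H=T+1$. The hypotheses say that $\epsilon\le LR/8$ and $8\epsilon^2/L\le\Delta$. In each instance $\cY$ is the ball of radius $R$ about the origin. Gradients are exact and delays are zero unless stated otherwise.

We use the following test, which follows from the formula for $\nabla M$. If $\Psi$ is differentiable with $\norm{\nabla\Psi}>\epsilon$ at all points within distance $\epsilon/(2L)$ of $x$, then $x$ is not $\epsilon$-stationary.

The first two cases use the family
\[
f(x,y)=\big(\lambda+\varphi(x)\big)\Big(1-\frac{\norm y^2}{R^2}\Big),\qquad
\varphi(x)=\frac{8\epsilon^2}L\sin\frac{Lx}{4\epsilon},\qquad
\frac{8\epsilon^2}L\le\lambda\le\frac{LR^2}8,
\]
with $x\in\R$ and $x^0=0$. Since $0\le\lambda+\varphi\le2\lambda$, the function is concave in $y$. On $\R\times\cY$, the diagonal blocks of its Hessian have norms at most $L/2$ and $4\lambda/R^2\le L/2$. The off-diagonal block has norm at most $4\epsilon/R\le L/2$. Hence $\nabla f$ is $L$-Lipschitz.

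Here $\Psi=\lambda+\varphi$, so $\Psi(0)-\inf\Psi=8\epsilon^2/L\le\Delta$. For $|x|\le\epsilon/(2L)$ we have $\Psi'(x)\ge2\epsilon\cos(1/8)>\epsilon$, so $0$ is not $\epsilon$-stationary. If $\norm y=R$, then
\[
\nabla_xf(0,y)=0,\qquad \nabla_yf(0,y)=-2\lambda y/R^2 .
\]
Thus $x^k$ stays at $0$ as long as all gradients are evaluated on the boundary of $\cY$.

\medskip
\emph{Case 1: $\gamma\ge8/(LH)$.} Take $\cY=[-R,R]$, $\lambda=LR^2/8$ and $y^0=R$. Let $t(k,i)=H\lfloor(k-1)/H\rfloor$, which gives delays at most $T$. Each block of $H$ updates uses the gradient at the start of the block. If the block starts at $y=\pm R$, this gradient is $\mp LR/4$. Since $\gamma HLR/4\ge2R$, the block ends at $y=\mp R$. By induction, $x^k=0$ for all $k$.

\medskip
\emph{Case 2: $\gamma\sigma^2/N\ge32\epsilon^2/L$.} Take $\cY\subset\R^{n+1}$ with orthonormal basis $\mathbf e_0,\ldots,\mathbf e_n$, and set $\lambda=8\epsilon^2/L$ and $y^0=R\mathbf e_0$. Let $F(z;\xi)=f(z)+\ip{\xi,y}$, where $\xi$ is uniform on $\{\pm\sigma\mathbf e_j:1\le j\le n\}$. This satisfies Assumption~\ref{as:noise}.

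For $n\ge100(NK_*)^2$, with probability at least $0.99$ no coordinate is sampled twice in the first $\lfloor K_*\rfloor$ updates. On this event, the averaged noise of update $k$ is orthogonal to $y^{k-1}$ and has squared norm $\sigma^2/N$. If $x^{k-1}=0$ and $\norm{y^{k-1}}=R$, then
\[
\norm{y^{k-1}+\gamma G^k_y}^2=\Big(1-\frac{2\gamma\lambda}{R^2}\Big)^2R^2+\frac{\gamma^2\sigma^2}N
\ge R^2-4\gamma\lambda+\frac{\gamma^2\sigma^2}N\ge R^2 .
\]
So $\norm{y^k}=R$, and by induction $x^k=0$ for all $k\le K_*$.

\medskip
\emph{Case 3: $\eta/\gamma\ge\epsilon^2/(LD)^2$.} Let $x,y\in\R^2$, which we identify with $\mathbb C$. Put
\[
a=\frac{2\epsilon}R\le\frac L4,\qquad c=\eta\gamma a^2,\qquad
r=R\sqrt{\frac{(1+c)\eta}\gamma}>\frac\epsilon{2L},
\]
and define
\[
f(x,y)=a\ip{x,y}-\int_0^{\norm x}\psi(t)\,dt,\qquad
\psi(t)=\min\Big\{2\epsilon,\ \frac{Lt}2,\ \frac{L(r-t)_+}2\Big\}.
\]
The function $\psi$ is $L/2$-Lipschitz and $0\le\psi(t)/t\le L/2$. So the radial term has an $L/2$-Lipschitz gradient, and $\nabla f$ is $L$-Lipschitz. We have $\Psi(x)=\int_0^{\norm x}(2\epsilon-\psi(t))\,dt\ge0$. On the circle $\norm x=r$,
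\[
\Psi(x)\le2\int_0^\infty\Big(2\epsilon-\frac{Lt}2\Big)_+dt=\frac{8\epsilon^2}L\le\Delta .
\]
Within distance $\epsilon/(2L)$ of this circle, $x\ne0$ and $\psi(\norm x)\le\epsilon/4$, so $\norm{\nabla\Psi(x)}\ge7\epsilon/4$. No point of the circle is $\epsilon$-stationary.

On the circle $\psi$ vanishes, and the update is $(x,y)\mapsto(x-\eta ay,\ \Pi_\cY(y+\gamma ax))$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\zeta+\bar\zeta=(2+c)/(1+c)$. Then $|1-\zeta|^2=c/(1+c)$, and
\[
1+\frac c{1-\zeta}=1+(1+c)(1-\bar\zeta)=(1+c)\zeta .
\]
Consider the sequence
\[
y^k=R\zeta^k,\qquad x^k=\frac{\eta aR}{1-\zeta}\,\zeta^k .
\]
It satisfies $|x^k|=r$, $x^k-\eta ay^k=x^{k+1}$ and $y^k+\gamma ax^k=(1+c)y^{k+1}$. It is therefore a trajectory of GDA, and $x^k$ never leaves the circle.

\medskip
\emph{Case 4: none of the above.} Then
\[
\frac1\eta>\frac{L^2D^2}{\epsilon^2\gamma},\qquad
\frac1\gamma>L\max\Big\{\frac H8,\ \frac{\sigma^2}{32N\epsilon^2}\Big\}
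\ge\frac L{40}\Big(H+\frac{\sigma^2}{N\epsilon^2}\Big),
\]
so $K_*\le\Delta/(8\eta\epsilon^2)$. Take $x\in\R$, $f(x,y)=\int_0^x\min\{2\epsilon,Lt_+\}\,dt$ and $x^0=\Delta/(2\epsilon)$. The gradient is $L$-Lipschitz and $\Psi(x^0)-\inf\Psi\le\Delta$. Each update decreases $x$ by at most $2\eta\epsilon$. For $k\le K_*$ it follows that $x^k\ge\Delta/(4\epsilon)\ge2\epsilon/L$. Within distance $\epsilon/(2L)$ of such a point, $\Psi'\ge3\epsilon/2$. Hence $x^k$ is not $\epsilon$-stationary.
\end{proof}

\end{document}
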